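# The Exact Price of a Single Global Shrinkage Parameter for Sparse Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a one-group shrinkage prior can imitate a two-group Gamma mixture prior for $n$ quasi-sparse Poisson counts. The proportion $p$ of signals is of order $n^{-\epsilon}$ with $0<\epsilon<1$, the signal scale is fixed, and the background scale is $o(p)$. For such data, Paul and Chakrabarti bounded the Bayes risk of a one-group testing rule by a constant multiple of the risk of the Bayes Oracle. We show that, with their recommended or empirical Bayes global parameter, no local prior with the same moment index lowers their constant, apart from a boundary case. We then construct a lacunary local prior whose full Bayes rule makes exactly the Oracle's decisions with probability tending to one.

Our main result is that no such imitation is possible under logarithmic loss. Take any stochastically ordered family of priors and any prior on its global parameter. In the worst case over the signal scale, the limit superior of its excess risk per signal is at least
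$$c^*=\min_{L>0}\Big\{\frac{L}{1-e^{-L}}-1-\log L\Big\}=0.5217\ldots$$
The lacunary prior attains this constant. The corresponding value is infinite for the horseshoe and for the priors of Paul and Chakrabarti, and it is zero for a two-group prior with two learned parameters.

***Keywords—*** Quasi-sparse count data, Bayes Oracle, global-local prior, lower bound, stochastic order, logarithmic loss

## 1 Introduction

Counts of rare events over many locations are mostly zero, with a few hotspots where they are larger. A standard model takes $Y_i\sim Poi(\theta_i)$ independently for $i=1,\dots,n$, with
$$\theta_i\overset{iid}{\sim}(1-p)\,Ga(\alpha,\beta)+p\,Ga(\alpha,\beta+\delta).\tag{1}$$
Here $Ga(\alpha,\sigma)$ is the Gamma law with shape $\alpha$ and scale $\sigma$. Datta and Dunson (2016) proposed to analyse such data with a one-group global-local prior instead:
$$\theta_i\mid\lambda_i,\tau\sim Ga(\alpha,\lambda_i^2\tau^2),\qquad \lambda_i^2\overset{iid}{\sim}\Pi.\tag{2}$$
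Model (1) has one parameter for the number of signals and another for their size. Model (2) has only $\tau$ for both. This paper determines what that economy costs.

The case for one-group priors was first made for normal means. Carvalho, Polson and Scott (2010) used the posterior shrinkage weight of the horseshoe as a substitute for a posterior inclusion probability. In the framework of Bogdan et al. (2011), the resulting tests are within a constant factor of the Bayes Oracle (Datta and Ghosh, 2013; Ghosh et al., 2016). For horseshoe-type priors the factor can be one (Ghosh and Chakrabarti, 2017).

For counts, Datta and Dunson (2016) studied the type I error, and Hamura, Irie and Sugasawa (2022) studied tail robustness. The work closest to ours is Paul and Chakrabarti (2024). They took local densities proportional to $t^{-a-1}\mathcal L(t)$, where $a>1$ and $\mathcal L$ is bounded with a positive limit at infinity. They bounded the limiting ratio of their testing risk to the Oracle's by an explicit constant, and asked what happens when $\tau$ is given a prior. Their broader question was whether one-group priors can stand in for two-group priors in a decision theoretic sense.

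Less is known in the negative direction. For normal means, Bhattacharya et al. (2016) proved that certain global-local priors are suboptimal, and Han (2026) ranked optimally calibrated priors within a regularly varying class. Sharp minimax results under Kullback–Leibler loss are available for spike-and-slab priors on Poisson means (Yano, Kaneko and Komaki, 2021) and for the horseshoe on normal means (Zhai and Ročková, 2026). These concern prediction of a second sample, at the order $np\log(1/p)$. We know of no sharp lower bound against the two-group Oracle that covers all local priors.

Our contributions are as follows. All of them concern the sparse regime of Assumption 1 below.

First, we ask whether a better local prior lowers the constant of Paul and Chakrabarti. Theorem 1 shows that, with $\tau\propto p$ or their empirical Bayes estimate, their constant is a lower bound for every local prior with moment index $a$, apart from a boundary case. When $\alpha>1+2/\delta$, no local prior at all brings that rule to the Oracle risk. A prior on $\tau$ changes the answer. Theorem 3 gives one local prior, free of all the parameters in (1), whose full Bayes rule attains the Oracle risk up to an exponentially small error.

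Second, we ask whether the one-group model can also predict the counts as well as the Oracle. Theorem 4, our main result, shows that it cannot. Every stochastically ordered family of priors loses at least
$$c^*=\min_{L>0}F(L)=0.5217\ldots,\qquad F(L)=\frac{L}{1-e^{-L}}-1-\log L,\tag{3}$$
nats per signal, asymptotically and in the worst case over $\delta$. For priors of the form (2), the bound is approached at every large $\delta$, even when $\delta$ is known. Theorem 5 shows that the prior of Theorem 3 attains $c^*$.

The lower bound rests on a covering inequality for chains in the stochastic order. The construction borrows two older ideas. Its widely separated scales are those of Doeblin's universal laws (Feller, 1971, Chapter XVII). Its geometric weights resemble the doubling strategies of online algorithms (Chrobak and Kenyon-Mathieu, 2006).

Section 2 describes the Oracle and Section 3 the one-group procedures. Section 4 states the results, Section 5 discusses them, and Section 6 contains the proofs.

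### 1.1 Notation

We write $a_n\asymp b_n$ when $a_n/b_n$ is bounded away from $0$ and $\infty$. Logarithms are natural, $0\log0=0$, and $KL$ is the Kullback–Leibler divergence. The constant $C$ may change from line to line. We put $\psi(t)=t-1-\log t$ and $s=\tau^2$.

## 2 The two-group model and its Oracle risks

For $y=0,1,\dots$ and $\sigma>0$, let
$$h_y(\sigma)=\frac{\sigma^y}{(1+\sigma)^{y+\alpha}},\qquad g_y(\sigma)=\binom{y+\alpha-1}{y}h_y(\sigma).$$
Under (1), the counts are independent with mass function $f(y)=(1-p)g_y(\beta)+p\,g_y(\beta+\delta)$. Throughout, $Y$ without a subscript has mass function $g_y(\delta)$, and
$$v=\mathbb P(Y\ge1)=1-(1+\delta)^{-\alpha}.$$

**Assumption 1.** The parameters $\alpha,\delta>0$ are fixed, $p\asymp n^{-\epsilon}$ for some $0<\epsilon<1$, and $0<\beta=o(p)$.

This includes the choice $\beta\propto p^{C_1}$, $C_1>1$, of Paul and Chakrabarti.

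Let $\nu_i=1$ if $\theta_i$ comes from the second component of (1), and $\nu_i=0$ otherwise. We test $H_{0i}:\nu_i=0$ for all $i$ under the additive $0$–$1$ loss. The Bayes Oracle rejects when $p\,g_{Y_i}(\beta+\delta)>(1-p)g_{Y_i}(\beta)$. Under Assumption 1 and for large $n$, this happens exactly when $Y_i\ge1$. Its risk is therefore
$$R^{BO}_{Opt}=np(1+\delta)^{-\alpha}(1+o(1)).\tag{4}$$

Since this rule is so simple, we also use a more demanding additive loss. A Bayesian model with joint marginal $m_n$ predicts each count from the preceding ones and pays $-\log m_n(Y_i\mid Y_1,\dots,Y_{i-1})$. The Oracle predicts with $f$. The excess Bayes risk of the model, or its *regret*, is
$$\mathcal E_n=\sum_{i=1}^n\mathbb E\log\frac{f(Y_i)}{m_n(Y_i\mid Y_1,\dots,Y_{i-1})}=KL(f^{\otimes n}\,\|\,m_n).\tag{5}$$
It is also the expected log Bayes factor in favour of (1).

## 3 One-group priors and the rules they induce

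Let $\Pi$ in (2) be any probability law on $(0,\infty)$. Its *moment index* is
$$a=\sup\{b\ge0:\mathbb E\lambda^{2b}<\infty\}\in[0,\infty].$$
For the priors of Paul and Chakrabarti, this is their parameter $a$.

Put $\kappa_i=1/(1+\lambda_i^2\tau^2)$ and $\mu_y(s)=\mathbb E\,h_y(s\lambda^2)$. The shrinkage weight $W_y(s)=\mathbb E(1-\kappa_i\mid Y_i=y,\tau)$ satisfies
$$W_y(s)=\frac{\mu_{y+1}(s)}{\mu_y(s)},\qquad \frac{d\log\mu_y(s)}{d\log s}=y-(y+\alpha)W_y(s).\tag{6}$$
By the Cauchy–Schwarz inequality, $W_y(s)$ is nondecreasing in $y$. The rule of Paul and Chakrabarti is
$$\text{reject }H_{0i}\text{ if }\ W_{Y_i}(\tau^2)>\zeta,\qquad \zeta=\frac{\delta}{2(\delta+1)}.\tag{7}$$
They recommend $\tau$ of the order of $p$ or, when $p$ is unknown, the estimate
$$\widehat\tau=\frac1n\max\Big\{1,\sum_{i=1}^n\mathbf 1\{Y_i\ge1\}\Big\}.$$
When $\tau$ has a prior, the corresponding rule is
$$\text{reject }H_{0i}\text{ if }\ \mathbb E(1-\kappa_i\mid Y_1,\dots,Y_n)>\zeta.\tag{8}$$

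Our main lower bound applies well beyond (2). Call a family $\{G_\tau\}$ of priors on $[0,\infty)$ *ordered* if, for any two of its members, one is stochastically smaller than the other. This expresses the idea that $\tau$ controls the amount of shrinkage. The following families are ordered:

- every scale family, and in particular (2) for every $\Pi$;
- the Gauss hypergeometric priors of Datta and Dunson with the other hyperparameters fixed, whose densities in $\kappa_i$ have monotone likelihood ratios;
- Gamma priors indexed by their shape, with fixed scale;
- mixtures of a point mass at zero and a fixed slab, indexed by the mixing weight.

Let $Q_\tau$ be the law of a count when $\theta\sim G_\tau$. The Poisson laws increase stochastically with their mean, so $\{Q_\tau\}$ is ordered too. A proper prior $H$ on $\tau$ gives $m_n=\int Q_\tau^{\otimes n}\,dH(\tau)$. We state our lower bounds for
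$$\mathcal E_n^\circ(p,\beta,\delta)=\inf_H KL(f^{\otimes n}\,\|\,m_n).$$
Thus $H$ may be a point mass, and it may be chosen with full knowledge of (1).

We now define the prior that attains the bounds. The function $F$ in (3) is strictly convex, because $L/(1-e^{-L})=L/2+(L/2)\coth(L/2)$ is convex. Since $F'(1.39)<0<F'(1.40)$, its minimizer $L^*$ lies in $(1.39,1.40)$. Put $\rho=e^{L^*}\approx4.025$. The **lacunary prior** is (2) with $\tau$ standard half-Cauchy and with $\Pi$ given by
$$\mathbb P(J=j)=\omega_j=(\rho-1)\rho^{-j}\quad(j\ge1),\qquad \log\lambda^2\mid J=j\ \sim\ \text{Uniform}[\,j^2,\ j^2+1/j\,].\tag{9}$$
The size of $\log(1/\tau^2)$ selects a block $j$, and hence a proportion $\omega_j$ of signals. Its offset from $j^2$ selects their scale.

## 4 Theoretical results

### 4.1 Results on the Bayes risk of the testing rules

Let
$$y^*=\frac{2a(\delta+1)+\alpha\delta}{\delta+2}.$$
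Theorems 1 and 2 in the numbering of the main results of Paul and Chakrabarti (their tuned and empirical Bayes theorems) bound the limit superior of the risk ratio of (7) by $(1+\delta)^\alpha\,\mathbb P(Y\le y^*)$ for their class. The converse needs no regularity of the prior.

**Theorem 1.** *Suppose Assumption 1 holds with $p\propto n^{-\epsilon}$. Let $\Pi$ be any fixed local prior, with moment index $a\in[0,\infty]$. In (7), use either $\widehat\tau$ or a deterministic sequence $\tau_n\to0$ with $\tau_{n+1}/\tau_n\to1$. Then the Bayes risk $R_{OG}$ of the rule satisfies*
$$\limsup_{n\to\infty}\frac{R_{OG}}{R^{BO}_{Opt}}\ \ge\ (1+\delta)^\alpha\,\mathbb P(Y<y^*).$$

**Remark 2.** The upper and lower bounds agree unless $y^*$ is an integer. Both are at least $1+\alpha\delta/(1+\delta)$ when $y^*>1$. This is the case whenever $a>1$, and for every local prior when $\alpha>1+2/\delta$. At $a=\alpha=1.1$ and $\delta=0.5$, both equal $1.367$ to three decimals, which exceeds the value $1.058$ listed in Table 1 of Paul and Chakrabarti.

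Theorem 1 applies to the local prior (9), which has $a=0$. However, the likelihood steers $\tau$ away from the values at which that prior fails.

**Theorem 3.** *Suppose Assumption 1 holds, and use rule (8) with the lacunary prior. There is $c>0$ such that, for all large $n$, all $n$ decisions agree with those of the Bayes Oracle with probability at least $1-e^{-cnp}$. Consequently its Bayes risk satisfies*
$$0\le R^{FB}_{OG}-R^{BO}_{Opt}\le ne^{-cnp},\qquad R^{FB}_{OG}/R^{BO}_{Opt}\to1.$$

### 4.2 Results on the regret under logarithmic loss

We now state the main result.

**Theorem 4.** *Fix $\alpha>0$ and $0<c<c^*$. There are a number $B>1$ and a finite set $\mathcal D\subset(0,\infty)$, depending only on $\alpha$ and $c$, such that the following hold for all $0<\epsilon<1$ and $C_1>1$, with $\beta=p^{C_1}$.*

*(a) For every sequence of ordered families, one for each $n$,*
$$\liminf_{n\to\infty}\ \sup_{n^{-\epsilon}/B\le p\le n^{-\epsilon}}\ \max_{\delta\in\mathcal D}\ \frac{\mathcal E_n^\circ(p,\beta,\delta)}{np}\ \ge\ c.$$

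*(b) For every ordered family that does not depend on $n$, there is $\delta\in\mathcal D$ such that $\limsup_n\mathcal E_n^\circ/(np)\ge c$ along $p=n^{-\epsilon}$.*

*(c) For families of the form (2), both statements hold with $\mathcal D$ replaced by any single value $\delta\ge\max\mathcal D$.*

**Theorem 5.** *Under Assumption 1, for all $\alpha,\delta>0$, the lacunary prior satisfies $\limsup_n\mathcal E_n/(np)\le c^*$.*

Together the two theorems identify the optimal constant.

**Corollary 6.** *Fix $\alpha>0$, and let $p=n^{-\epsilon}$ and $\beta=p^{C_1}$ as above. Then*
$$\inf_{\{G_\tau\}}\ \sup_{\delta>0}\ \limsup_{n\to\infty}\frac{\mathcal E_n^\circ}{np}\ =\ \lim_{\delta\to\infty}\ \inf_\Pi\ \limsup_{n\to\infty}\frac{\mathcal E_n^\circ}{np}\ =\ c^*.$$
*The infima are over ordered families and over local priors that do not depend on $n$.*

**Remark 7.** The constant balances two losses. When block $j$ of (9) describes the signals, the later blocks must be kept for sparser data. They waste a fraction $1/\rho$ of the non-null mass. A larger $\rho$ wastes less, but it makes the available sparsity levels coarser.

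A second global parameter removes both losses. Mix a point mass at zero with $Ga(\alpha,\sigma)$, and give the weight a uniform prior and $\sigma$ a positive continuous density. This model has regret $o(np)$, as noted after the proof of Theorem 5.

The next result treats a given $\delta$ and the priors in common use.

**Theorem 8.** *Consider families of the form (2) under Assumption 1.*

*(a) For all $\alpha,\delta>0$ there is $c_0>0$ such that every sequence of local priors satisfies, with $\beta=p^{C_1}$ and $C_1>1$,*
$$\liminf_{n\to\infty}\ \max_{p\in\{n^{-\epsilon},\,n^{-\epsilon}/2\}}\frac{\mathcal E_n^\circ}{np}\ge c_0.$$

*(b) If $\Pi$ is fixed with moment index $a>1$, then $\liminf_n\mathcal E_n^\circ/\{np\log(1/p)\}>0$.*

*(c) If $\Pi$ is fixed and $\mathbb P(\lambda^2>t)$ is regularly varying with index $-a\in(-1,0)$, as for the horseshoe, then $\liminf_n\mathcal E_n^\circ/(np)\to\infty$ as $\delta\to\infty$.*

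### 4.3 Inequalities for ordered families

Theorem 4 follows from three lemmas. For $0<w\le u$, define
$$D(u,w;p)=\frac up-1+\log\frac pw=\psi(u/p)+\log\frac uw,$$
and put $D(u,0;p)=\infty$. Suppose a model gives mass $u$ to the nonzero counts, of which $w$ lies where the signals fall. Then $D$ measures its loss per signal.

The first lemma shows that disjoint portions of mass cannot serve all sparsity levels.

**Lemma 9.** *Let $0<c<c^*$. There is $\Lambda>0$ with the following property. For every sequence $S_0\ge S_1\ge\dots\ge S_K\ge0$ and every $p_0>0$, some $p\in[p_0e^{-\Lambda},p_0]$ satisfies*
$$D(S_l,S_l-S_{l+1};p)>c\quad\text{for all }0\le l<K.$$

The second shows that every ordered family is subject to this constraint on at least one of sufficiently many windows of counts.

**Lemma 10.** *Let $0<c<c^*$. There are $\Lambda>0$ and an integer $M$, depending only on $c$, with the following property. Let $\mathcal Q$ be an ordered family of laws on $\{0,1,\dots\}$, let $1=b_0<b_1<\dots<b_M$ be integers, and let $p_0>0$. Then there are $i\in\{1,\dots,M\}$ and $p\in[p_0e^{-\Lambda},p_0]$ such that*
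$$D\big(Q[1,\infty),\,Q[b_{i-1},b_i);\,p\big)>c\quad\text{for all }Q\in\mathcal Q.$$

The third passes from single members of a family to arbitrary mixtures.

**Lemma 11.** *Suppose Assumption 1 holds. Fix $V\subset\{1,2,\dots\}$, and put $v'=\mathbb P(Y\in V)$ and $v''=v-v'$. Let $p^*/p\to1$ and $0\le c_n=O(\log n)$. Suppose that every count law $Q$ in the $n$th family satisfies $D(Q[1,\infty),Q(V);p^*)\ge c_n$. Then*
$$\frac{\mathcal E_n^\circ}{np}\ge(v'+o(1))\,c_n+v'\log v'+v''\log v''+o(1).$$
*The same holds along subsequences of $n$.*

## 5 Concluding remarks and open problems

Under Assumption 1, whether a one-group prior can replace the two-group prior depends on the loss. For testing, one fixed full Bayes model attains the Oracle risk. Under logarithmic loss, the best ordered family loses $c^*$ per signal in the worst case. The Oracle's total logarithmic loss is of order $np\log(1/p)$, so this is a second-order term of the loss. It is the leading term of the expected log Bayes factor.

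The results have limits. Theorem 1 concerns the particular threshold in (7). Theorem 4 does not cover models that learn a second hyperparameter, such as a tail index, unless the enlarged family is still ordered. The lacunary prior is an extremal example and not a practical recommendation. It is multimodal, and our proofs use values of $\tau$ with $\log(1/\tau)\asymp\log^2n$, far below the usual truncation point $1/n$.

For a fixed known $\delta$, we have not determined the best constant over priors of the form (2). It would also be interesting to find the corresponding constant for estimation of the means.

## 6 Proofs

We use two standard facts repeatedly.

*Concentration.* Let $\chi$ be a fixed function with $0\le\chi(y)\le y$. Under Assumption 1, $\mathbb E\chi(Y_i)=p(\mathbb E\chi(Y)+o(1))$, and $\mathbb E[Y_i^2e^{t_0Y_i}]=O(p)$ for some $t_0>0$. By Chernoff's bound, for each $\xi>0$ there is $c>0$ such that, for large $n$,
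$$\mathbb P\Big(\Big|\frac1{np}\sum_i\chi(Y_i)-\mathbb E\chi(Y)\Big|>\xi\Big)\le e^{-cnp}.\tag{10}$$

*Thinning.* Keeping each counted event independently with probability $t\le1$ turns $Poi(\theta)$ into $Poi(t\theta)$. It changes $(p,\beta,\delta)$ to $(p,t\beta,t\delta)$ in (1), and $s$ to $ts$ in (2). Being a Markov kernel, it increases neither $KL$ nor the $\ell_1$ distance.

### 6.1 Lemmas

**Proof of Lemma 9.** For $d>0$, put
$$\phi(d)=\psi\Big(\frac{d}{e^d-1}\Big)=\psi\Big(\frac{de^d}{e^d-1}\Big),$$
and put $\phi(0)=0$. This function is continuous and increases strictly to infinity. The set $\{z:\psi(e^z)\le\phi(d)\}$ is a closed interval of length $d$ containing $0$. Direct substitution gives
$$F(L)=\phi(L)-\log(1-e^{-L}).\tag{11}$$
Let $\bar d=\phi^{-1}(c)$. By uniform continuity, there is $\gamma\in(0,1]$ such that $\phi(d+\gamma)\le\phi(d)+c^*-c$ for $0\le d\le\bar d$.

Let $I_l=\{\log p:D(S_l,S_l-S_{l+1};p)\le c\}$, and consider only those $l$ for which $I_l$ is nonempty. Put $L_l=\log(S_l/S_{l+1})\in(0,\infty]$. Then $I_l$ is an interval containing $\log S_l$, and its length $d_l\le\bar d$ satisfies
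$$\phi(d_l)=c+\log(1-e^{-L_l}).$$
If $L_l<\infty$, then (11) and $F\ge c^*$ give $\phi(L_l)\ge\phi(d_l)+c^*-c\ge\phi(d_l+\gamma)$. So $L_l\ge d_l+\gamma$ in all cases.

It follows that the intervals $I_l'=(\log S_l-d_l-\gamma,\ \log S_l]$ are disjoint. Also $|I_l|\le|I_l'|\,\bar d/(\bar d+\gamma)$, and $I_l'$ lies within distance $2\bar d+1$ of every point of $I_l$. If the $I_l$ cover an interval of length $\Lambda$, summing over those that meet it gives
$$\Lambda\le\frac{\bar d}{\bar d+\gamma}\,(\Lambda+4\bar d+2).$$
This is false for $\Lambda$ large enough in terms of $c$. ∎

**Proof of Lemma 10.** Fix $c'\in(c,c^*)$, and take $\Lambda$ from Lemma 9 for $c'$. Choose $\eta>0$ such that $2\eta e^\eta<1$ and
$$3(e^\eta-1)-\log(1-2\eta e^\eta)\le c'-c.\tag{12}$$
Put $K=\lceil(\Lambda+3)/\eta\rceil$, $M=\lceil(K+1)/\eta\rceil$, and $u_l=3p_0e^{-l\eta}$ for $0\le l\le K$. Write $T_i(Q)=Q[b_i,\infty)$ and define
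$$S_l(i)=\sup\{T_i(Q):Q\in\mathcal Q,\ T_0(Q)\le u_l\},\qquad\sup\emptyset=0.$$
These numbers are nonincreasing in $i$ and in $l$, and $S_l(i)\le u_l$. Telescoping in $i$ gives
$$\sum_{i=1}^M\sum_{l=0}^K\frac{S_l(i-1)-S_l(i)}{u_l}\le K+1.$$
Hence there is one index $i$ such that
$$S_l(i-1)-S_l(i)\le\eta u_l\quad\text{for all }0\le l\le K.\tag{13}$$
Write $S_l=S_l(i)$, and let $p$ be given by Lemma 9 for this sequence and $c'$.

Suppose that some $Q\in\mathcal Q$ has $D(u,w;p)\le c$, where $u=T_0(Q)$ and $w=T_{i-1}(Q)-T_i(Q)$. Both $\psi(u/p)$ and $\log(u/w)$ are then below $0.53$. So $p/4<u<3p$ and $u\le2w$. In particular, $u_{l+1}<u\le u_l$ for some $0\le l<K$.

By (13), $T_{i-1}(Q)\le S_l+\eta u_l$. Every $Q'\in\mathcal Q$ with $T_0(Q')\le u_{l+1}$ has $T_0(Q')<T_0(Q)$. Since the family is ordered, every such $Q'$ is stochastically smaller than $Q$. Therefore $T_i(Q)\ge S_{l+1}$, and
$$w\le S_l-S_{l+1}+\eta u_l.$$
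Since $u_l\le e^\eta u\le2e^\eta w$, we obtain
$$S_l-S_{l+1}\ge(1-2\eta e^\eta)\,w,\qquad S_l\le e^\eta u.$$
By (12), $D(S_l,S_l-S_{l+1};p)\le D(u,w;p)+c'-c\le c'$. This contradicts the choice of $p$. ∎

**Proof of Lemma 11.** Record for each count only whether it is zero, in $V$, or neither. This cannot increase the divergence (5). Let $\bar f_n$ and $\bar m_n$ be the probabilities of the observed record under $f^{\otimes n}$ and $m_n$. Let $N$ be the number of nonzero counts and $N'$ the number in $V$. Expanding the entropy of the three cells gives
$$\mathbb E\log\bar f_n=(\log p-1)\,\mathbb EN+np\,\{v'\log v'+v''\log v''+o(1)\}.\tag{14}$$

Let $Q$ be in the family, with $u=Q[1,\infty)$ and $w=Q(V)$. Under $Q^{\otimes n}$, the record has probability at most $e^{-(n-N)u}\,w^{N'}u^{N-N'}$. The hypothesis and the inequality $\psi\ge0$ give
$$\log w\le\log p^*-1+\frac u{p^*}-c_n,\qquad \log u\le\log p^*-1+\frac u{p^*}.$$
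So the log probability of the record is at most
$$N(\log p^*-1)-c_nN'+u\Big\{\frac N{p^*}-(n-N)\Big\}.$$
Since $v<1$, (10) shows that the expression in braces is negative outside an event of probability at most $e^{-cnp}$. This event does not depend on $Q$. Outside it, for every $H$,
$$\log\bar m_n\le N(\log p^*-1)-c_nN'.$$
On the event, $\log\bar m_n\le0$, and the right side above is $O(n\log n)$ in absolute value. Hence, uniformly in $H$,
$$\mathbb E\log\bar m_n\le(\log p^*-1)\,\mathbb EN-c_n\,\mathbb EN'+o(1).$$
Subtract this from (14), and use $\mathbb EN=O(np)$ and $\mathbb EN'=np(v'+o(1))$. ∎

The next two lemmas concern the lacunary prior. For $0<s<1$, let $j=j(s)$ be the positive integer with $j^2-j<\log(1/s)\le j^2+j$. Put $\sigma=\sigma(s)=se^{j^2}\in[e^{-j},e^j)$. Also put
$$U(s)=1-\mu_0(s),\qquad A(\sigma)=\frac{\rho}{\rho-1}-(1+\sigma)^{-\alpha}.$$
Thus $U(s)$ is the probability of a nonzero count.

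**Lemma 12.** *For the local prior (9), there is $C=C(\alpha)$ such that, whenever $j=j(s)\ge2$ and $y\ge1$,*
$$e^{-\alpha/j}h_y(\sigma)\le\frac{\mu_y(s)}{\omega_j}\le h_y(\sigma)+\frac Cj,\qquad \Big|\frac{U(s)}{\omega_j}-A(\sigma)\Big|\le\frac Cj.$$

**Proof.** With $r=\sigma/(1+\sigma)$, we have $\partial\log h_y/\partial\log\sigma=y(1-r)-\alpha r\ge-\alpha$. Since $h_y\le r^y$, we also have $|\partial h_y/\partial\log\sigma|\le1+\alpha$ for all $y\ge0$. We split the expectations according to $J$.

On $\{J=j\}$, we have $s\lambda^2\in[\sigma,\sigma e^{1/j}]$. This gives the lower bound on $\mu_y$. It also gives $|h_y(s\lambda^2)-h_y(\sigma)|\le(1+\alpha)/j$ for all $y\ge0$.

The event $\{J>j\}$ has probability $\omega_j/(\rho-1)$. On it, $s\lambda^2\ge e^{j+1}$, so $h_y(s\lambda^2)\le e^{-\alpha j}$ for all $y\ge0$.

For $1\le k<j$, the event $\{J=j-k\}$ has probability $\rho^k\omega_j$. On it,
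$$s\lambda^2\le e^{j+1-k(2j-k)}\le e^{2-kj}.$$
Now $h_y(t)\le t$ for $y\ge1$, and $1-h_0(t)\le\alpha t$. Since $\rho<e^{3/2}$, these events together contribute $O(\omega_je^{-j})$ to $\mu_y(s)$ and to $U(s)$. Adding the three contributions proves the lemma. ∎

Define, for $x,\sigma>0$,
$$\Phi(x,\sigma)=-xA(\sigma)+v\log x+\alpha\delta\log\frac{\sigma}{1+\sigma}-\alpha v\log(1+\sigma).$$
Since $A\ge1/(\rho-1)$, this function tends to $-\infty$ as $(x,\sigma)$ leaves the compact subsets of $(0,\infty)^2$.

**Lemma 13.** *Let $\mathcal X=\{x_0\rho^k:k\in\mathbb Z\}$ with $x_0>0$. Every maximizer $(x,\sigma)$ of $\Phi$ on $\mathcal X\times(0,\infty)$ has $\sigma>\delta/2$.*

**Proof.** Put $z=(1+\sigma)^{-\alpha}$. The equation $\partial\Phi/\partial\sigma=0$ reads $\delta=\sigma(v+xz)$. The inequality $\Phi(x,\sigma)\ge\Phi(x/\rho,\sigma)$ reads $x\{1-z(1-1/\rho)\}\le vL^*$. Since $L^*<1.5$ and $\rho<5$, we get $x\le1.5v/(1-0.8z)$. Therefore
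$$1\le\frac{\sigma v}{\delta}\cdot\frac{1+0.7z}{1-0.8z}.\tag{15}$$

Suppose that $2\sigma\le\delta$. The function $t\mapsto1-(1+t)^{-\alpha}$ is concave and vanishes at $0$, and $1+2\sigma\le(1+\sigma)^2$. Hence
$$\frac{\sigma v}{\delta}\le\frac{1-(1+2\sigma)^{-\alpha}}2\le\frac{1-z^2}2.$$
With (15), this gives $1-2.3z+z^2+0.7z^3\le0$. But the left side equals
$$(1-2.475z+1.7z^2)+0.7z\,(z-\tfrac12)^2,$$
which is positive because $2.475^2<6.8$. ∎

### 6.2 Proofs of the theorems

**Proof of Theorem 1.** Fix an integer $k$ with $0\le k<y^*$. The inequality $k<y^*$ is equivalent to $(k-a)/(k+\alpha)<\zeta$. We can therefore choose $b\in[0,k]$ and $\zeta'$ with
$$\mathbb E\lambda^{2b}<\infty,\qquad \frac{k-b}{k+\alpha}<\zeta'<\zeta.$$
Since $h_k(t)\le\min(t,1)^k\le t^b$, we have $\mu_k(s)\le Cs^b$.

Suppose that $W_k\ge\zeta'$ on some interval $(0,s_0]$. Integrating (6) gives $\mu_k(s)\ge\mu_k(s_0)(s/s_0)^{b'}$ there, with $b'=k-(k+\alpha)\zeta'<b$. This contradicts the upper bound as $s\to0$. So there is a sequence $s_l\to0$ with $W_k(s_l)<\zeta'$.

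Put $t_n=\tau_n$ in the deterministic case and $t_n=vp$ in the empirical Bayes case. In both cases, $\tau/t_n\to1$ in probability conditionally on $\nu_1=1$. For $\widehat\tau$ this follows from (10) applied to $Y_2,\dots,Y_n$. Since $t_n\to0$ and $t_{n+1}/t_n\to1$, there are $n_l\to\infty$ with $t_{n_l}^2/s_l\to1$.

By (6), $\log W_k$ is a Lipschitz function of $\log s$. So along $n_l$, the conditional probability of $W_k(\tau^2)<\zeta$ tends to one. On that event, monotonicity in $y$ shows that $H_{01}$ is accepted whenever $Y_1\le k$. By symmetry of the coordinates,
$$R_{OG}\ge np\,\{\mathbb P(Y\le k)+o(1)\}$$
along $n_l$. Divide by (4) and take the supremum over $k<y^*$. ∎

**Proof of Theorem 3.** For $k=1,2,\dots,\infty$, let $Z_k=\sum_i\min(Y_i,k)$, and let $N=Z_1$. We first consider a deterministic sequence of data sets, along any subsequence of $n$, such that
$$\frac{Z_k}{np}\to\mathbb E\min(Y,k)\quad\text{for each }k=1,2,\dots,\infty.\tag{16}$$
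We claim that (8) eventually rejects exactly the nonzero counts.

It suffices to prove this along subsequences on which $\log p$ converges modulo $L^*$. On such a subsequence, the finite positive limit points of sequences $\omega_{j_n}/p$ form a lattice $\mathcal X$ as in Lemma 13, and each point of $\mathcal X$ is the limit of such a sequence. The likelihood of $s$ is proportional to $e^{np\,\Phi_n(s)}$, where
$$\Phi_n(s)=\frac1{np}\Big\{(n-N)\log(1-U(s))+\sum_{i:Y_i\ge1}\log\frac{\mu_{Y_i}(s)}p\Big\}.$$
For a sequence $s_n$, write $j_n=j(s_n)$, $x_n=\omega_{j_n}/p$ and $\sigma_n=\sigma(s_n)$.

*Step 1. If $\Phi_n(s_n)$ is bounded below, then $s_n\to0$ and $(x_n,\sigma_n)$ eventually stays in a compact subset of $(0,\infty)^2$.*

For $y\ge1$, we have $\mu_y\le\mu_1\le U/\alpha$. Hence
$$\Phi_n(s)\le-\frac{n-N}{n}\,\frac{U(s)}p+\frac N{np}\log\frac{\mu_1(s)}p.$$
It follows that $U(s_n)\asymp\mu_1(s_n)\asymp p$. Since $U$ is positive and increasing, $s_n\to0$. Lemma 12 now gives $x_n\asymp1$ and $h_1(\sigma_n)\asymp1$. The function $h_1$ vanishes at $0$ and $\infty$, so $\sigma_n\asymp1$.

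*Step 2. If $(x_n,\sigma_n)\to(x,\sigma)\in(0,\infty)^2$, then*
$$\Phi_n(s_n)\to\Phi(x,\sigma),\qquad W_0(s_n)\to0,\qquad W_1(s_n)\to\frac\sigma{1+\sigma}.$$

The limits of the weights follow from (6) and Lemma 12. The zero counts contribute $-xA(\sigma)+o(1)$ to $\Phi_n(s_n)$. For each finite $k$, Lemma 12 gives, uniformly in $y\ge1$,
$$e^{-\alpha/j_n}\,x_n\,h_y(\sigma_n)\le\frac{\mu_y(s_n)}p\le(1+o(1))\,x_n\,h_{\min(y,k)}(\sigma_n).$$
Take logarithms, sum over the nonzero counts, and use (16) and $\mathbb EY=\alpha\delta$. The lower bound gives $\liminf\Phi_n(s_n)\ge\Phi(x,\sigma)$. The upper bound gives the same expression for the limit superior, with $\alpha\delta$ replaced by $\mathbb E\min(Y,k)$. Letting $k\to\infty$ completes this step.

*Step 3. The posterior of $s$.*

Let $\Phi^*$ be the maximum of $\Phi$ on $\mathcal X\times(0,\infty)$, attained at $(x^*,\sigma^*)$. By Lemma 13 and compactness, $\Phi\le\Phi^*-\eta$ on $\mathcal X\times(0,\delta/2]$ for some $\eta>0$. Put
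$$\mathcal B=\Big\{s:\ W_1(s)\le\frac{\delta}{\delta+2}\ \text{ or }\ W_0(s)\ge\frac\zeta2\Big\}.$$
Steps 1 and 2 give $\limsup_n\sup_{\mathcal B}\Phi_n\le\Phi^*-\eta$.

Choose $j_n$ with $\omega_{j_n}/p\to x^*$, and let $I_n=e^{-j_n^2}[\sigma^*,\sigma^*+1/j_n]$. By Step 2, $\inf_{I_n}\Phi_n\to\Phi^*$. The prior density of $s$ is at least $1/(2\pi)$ on $(0,1)$, and $j_n=O(\log n)$. So $I_n$ has prior probability at least $e^{-C\log^2n}=e^{-o(np)}$. The posterior probability of $\mathcal B$ is therefore at most $e^{-(\eta-o(1))np}$.

The statistic in (8) is the posterior mean of $W_{Y_i}(s)$. It is at most $\zeta/2+o(1)$ when $Y_i=0$. Since $W_y\ge W_1$ for $y\ge1$, it is at least $\delta/(\delta+2)-o(1)$ for all nonzero counts. As $\delta/(\delta+2)>\zeta$, the claim follows.

*Step 4. Random data.*

Let $E_{n,m}$ be the event that $|Z_k/(np)-\mathbb E\min(Y,k)|\le1/m$ for $k=1,\dots,m$ and $k=\infty$. There is an $m$ such that, for all large $n$, the rule rejects exactly the nonzero counts throughout $E_{n,m}$. Otherwise we could choose $n_m\uparrow\infty$ and data in $E_{n_m,m}$ on which it does not. Those data would satisfy (16), contrary to the claim.

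By (10), $\mathbb P(E_{n,m}^c)\le e^{-cnp}$ for some $c>0$ and all large $n$. The loss is at most $n$, so the risk bounds follow. ∎

**Proof of Theorem 4.** Fix $c'\in(c,c^*)$. Take $\Lambda$ and $M$ from Lemma 10 for $c'$, and put $B=e^\Lambda$. Choose $\xi\in(0,1/e)$ with
$$c'(1-\xi)+(1-\xi)\log(1-\xi)+\xi\log\xi\ge c.\tag{17}$$
Starting from $b_0=1$, choose $\delta_i$ and then $b_i$ so large that
$$\sum_{b_{i-1}\le y<b_i}g_y(\delta_i)\ge1-\xi,\qquad i=1,\dots,M.$$
Let $\mathcal D=\{\delta_1,\dots,\delta_M\}$. For $\delta=\delta_i$ and $V=[b_{i-1},b_i)$, we have $v'\ge1-\xi$ and $v''\le\xi$. By (17), the bound of Lemma 11 with $c_n=c'$ is then at least $c+o(1)$.

(a) Apply Lemma 10 to the $n$th family with $p_0=n^{-\epsilon}$, obtaining $i_n$ and $p_n$. Split the sequence according to the finitely many values of $i_n$. On each infinite part, apply Lemma 11 with $p=p^*=p_n$.

(b) Apply Lemma 10 with $p_0=1/m$, obtaining $i_m$ and $p_m^*\to0$. Pass to a subsequence on which $i_m=i$ is constant and $n_m=\lceil(p_m^*)^{-1/\epsilon}\rceil$ is strictly increasing. Then $p_m^*/n_m^{-\epsilon}\to1$, so Lemma 11 applies along $n_m$ with $\delta=\delta_i$.

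(c) Let $\delta\ge\max\mathcal D$ and $t=\delta_i/\delta$. Thinning maps the family (2) onto itself, so
$$\mathcal E_n^\circ(p,\beta,\delta)\ge\mathcal E_n^\circ(p,t\beta,\delta_i).$$
Since $t\beta=o(p)$, the arguments for (a) and (b) apply to the right side. ∎

**Proof of Theorem 5.** Choose $j=j_n$ so that $t=\rho^{1-j}/p$ satisfies
$$\frac{L^*}{\rho-1}\le t<\frac{\rho L^*}{\rho-1}.$$
Then $\psi(t)\le\phi(L^*)$. Put $x=\omega_j/p=t(1-1/\rho)$ and $I_n=e^{-j^2}[\delta,\delta+1/j]$. Write $Q_s$ for the count law given $s$.

We restrict the mixture to $I_n$ and apply Jensen's inequality, as in the resolvability bound of Barron (1998). Since $I_n$ has prior probability at least $e^{-C\log^2n}$, this gives
$$\mathcal E_n\le n\sup_{s\in I_n}KL(f\,\|\,Q_s)+C\log^2n.\tag{18}$$
The following estimates are uniform over $s\in I_n$. By Lemma 12,
$$f(0)\log\frac{f(0)}{Q_s(0)}=U(s)-\{1-f(0)\}+O(p^2)=p\Big\{\frac x{\rho-1}+xv-v+o(1)\Big\}.$$
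The same lemma gives
$$\frac1p\sum_{y\ge1}f(y)\log\frac{f(y)}{Q_s(y)}\le\sum_{y\ge1}\frac{f(y)}p\Big\{\log\frac{f(y)}{p\,g_y(\sigma(s))}-\log x+\frac\alpha j\Big\}=-v\log x+o(1).$$
The last step uses dominated convergence. Indeed, $f(y)/p\to g_y(\delta)$ and $\sigma(s)\to\delta$. Moreover $f(y)/p\le Cr^y$ for some $r<1$, and the first logarithm in braces is at most $Cy$ in absolute value.

Adding the two estimates gives
$$\frac{KL(f\,\|\,Q_s)}p\le\frac x{\rho-1}+v\,\psi(x)+o(1).\tag{19}$$
Since $v\le1$, the main term is at most
$$\frac x{\rho-1}+\psi(x)=\psi(t)-\log(1-1/\rho)\le F(L^*)=c^*,$$
by (11). The theorem follows from (18), because $\log^2n=o(np)$. ∎

For the two-parameter model of Remark 7, take weight $xp$ with $1\le x\le1+1/\log n$, and take $\delta\le\sigma\le\delta+1/\log n$. This set has prior probability at least $n^{-C}$. The computation above gives (19) without its first term, so the regret is $o(np)$.

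**Proof of Theorem 8.** As before, $Q_s$ is the count law given $s$.

(a) Suppose that no such $c_0$ exists. Then along some subsequence there are local priors with $\mathcal E_n^\circ=o(np)$ at both values of $p$. We first show that, for each of the two values, there are $s_n$ with
$$\|Q_{s_n}-f\|_1=o(p).\tag{20}$$

Fix $k$ and $\xi>0$, and consider the cells $\{1\},\dots,\{k\},(k,\infty)$. Let $E$ be the event that, for every such cell $V$, the number of counts in $V$ is within $\xi np$ of $np\,\mathbb P(Y\in V)$. By (10), $\mathbb P(E)\to1$. We also have
$$KL(f^{\otimes n}\,\|\,m_n)\ge\mathbb P(E)\log\frac1{m_n(E)}-\log2.$$
Hence some $s$ satisfies $Q_s^{\otimes n}(E)\ge e^{-o(np)}$. For large $n$, the binomial Chernoff bound then forces $|Q_s(V)/p-\mathbb P(Y\in V)|\le2\xi$ for every cell. Therefore
$$\|Q_s-f\|_1\le Cp\,\{(k+1)\xi+\mathbb P(Y>k)\}+o(p).$$
Taking $k$ large and then $\xi$ small proves (20).

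Let $t_n\le1$ be the ratio of the smaller to the larger of the two scales given by (20). Pass to a subsequence on which the same sparsity level always has the larger scale and $t_n\to t\in[0,1]$. Thinning by $t_n$ maps one fitted law to the other. By (20) and the triangle inequality,
$$g_y(\delta)=q\,g_y(t\delta)\quad\text{for all }y\ge1,$$
where $q\in\{2,1/2\}$ and $g_y(0)=0$. This excludes $t=0$. Dividing the equation for $y=2$ by that for $y=1$ gives $t=1$, and then $q=1$. This is a contradiction.

(b) Fix $b$ with $1<b<\min(a,2)$. Since $\sum_{y\ge2}g_y(t)\le C\min(t^2,1)\le Ct^b$, we have $w=Q_s[2,\infty)\le C\min(s,1)^b$. Also $u=Q_s[1,\infty)\ge C^{-1}\min(s,1)$. Thus $w\le Cu^b$, and
$$D(u,w;p)\ge\frac up-b\log\frac up+(b-1)\log\frac1p-C\ge(b-1)\log\frac1p-C.$$
Apply Lemma 11 with $V=[2,\infty)$ and $p^*=p$.

(c) We use the lemma of Breiman (1965). If $X\ge0$ has a regularly varying tail of index $-a$, and $Z>0$ is independent of $X$ with $\mathbb EZ^{a+\eta}<\infty$ for some $\eta>0$, then $\mathbb P(XZ>t)/\mathbb P(X>t)\to\mathbb EZ^a$ as $t\to\infty$.

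Let $X_0\sim Ga(\alpha,1)$ and $X_k\sim Ga(k,1)$ be independent of each other and of $\lambda$. Then $Q_s[k,\infty)=\mathbb P(\lambda^2X_0/X_k>1/s)$ for $k\ge1$. Since $a<1$, Breiman's lemma gives, as $s\to0$,
$$\frac{Q_s[k,\infty)}{Q_s[1,\infty)}\to r_k=\frac{\Gamma(k-a)}{\Gamma(k)\,\Gamma(1-a)}.$$
Note that $r_k\to0$ as $k\to\infty$.

Fix $k$ with $r_k<1/2$, and take $V=[k,\infty)$. For $s$ below some $s_0$, we have $D\ge\log(u/w)\ge\log\{1/(2r_k)\}$. For $s\ge s_0$, we have $D\ge\psi(u/p)\to\infty$ uniformly. Lemma 11 therefore gives
$$\liminf_{n\to\infty}\frac{\mathcal E_n^\circ}{np}\ge\mathbb P(Y\ge k)\log\frac1{2r_k}-\frac2e.$$
Let $\delta\to\infty$ and then $k\to\infty$. ∎
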